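# A Positive Planar Markov Random Field with an Ergodic Phase for Every Histogram Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that on the infinite square lattice the positivity condition of a Markov random field (MRF) is compatible with conservation of the gray-level histogram. For every number $K\ge2$ of gray-levels and every $\eta>0$, we construct one translation-invariant, finite-range, strictly positive MRF such that each histogram with all entries at least $\eta$ belongs to one of its ergodic Gibbs measures. The ordinary Metropolis algorithm, started from that measure, keeps the histogram without feedback or exchange moves. The construction rests on a second result: a nearest-neighbor model on $\mathbb Z^2$ has quasiperiodic Gibbs measures at every sufficiently low temperature, provided that finitely many small chemical potentials are adjusted to the temperature. Both results are existence theorems, and the models are very large.

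## 1 Introduction

In this paper, we ask whether a relaxation-type sampler of a positive MRF can hold prescribed relative frequencies of gray-levels.

At low temperature, the Metropolis algorithm and the Gibbs sampler [3] tend to produce images in which a few gray-levels take over. The exchange algorithm [2] prevents this by fixing the histogram, and thereby gives up positivity. Suwa and Sugimoto [1] sought both properties. They fed the target histogram into the proposal probabilities and kept the Gibbs distribution as the stationary law.

As long as the Gibbs distribution is kept, the available equilibrium histograms are decided by the model. For example, the isotropic planar Potts ferromagnet below its critical temperature has only $K$ ergodic Gibbs measures [4]. The underlying question is therefore whether a positive MRF can have a whole region of such histograms.

In one dimension it cannot, because the Gibbs measure is unique. In three dimensions an interval of histograms is obtained by stacking uncoupled Ising planes with random signs. We treat two dimensions, the case of images, and obtain all histograms outside an arbitrarily thin neighborhood of the boundary of the simplex.

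Two earlier constructions are closest to ours. Gács [5] built a one-dimensional noisy automaton that stores an arbitrary sequence, and the space-time laws of such automata are planar Gibbs fields [6]. This is the earlier route to uncountably many planar phases. Its storage guarantee allows an error of the order of the noise, so it does not say which histograms occur. Miękisz and Taati [7] obtained Gibbs measures close to aperiodic tilings for a finite-range model in four dimensions. We obtain such measures in two dimensions, at the price of adjusted chemical potentials. Neither construction is used below.

Our tile set adapts the self-simulating, hole-patching tile sets of Durand, Romashchenko and Shen [8] to a Sturmian substitution. Their errors are imposed from outside. Thermal errors have a free energy that depends on the tiling, and on large scales this can outweigh the cost of destroying the tiling. Our main step shows that finitely many chemical potentials cancel this effect on all scales. Several independent copies of the resulting model then have continuously variable relative positions, and these positions store the histogram.

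We also borrow the decomposition of errors into islands [5], [8], multiscale contour counting [9], scale-by-scale summation [10], the truncation idea of Pirogov–Sinai theory [11], and Dobrushin's coupling [14]. Condition (C) below is related to Miękisz's strict boundary condition for ground states [12], and its verification to the cohomology of substitution tilings [13].

## 2 Gibbs Random Image Model

The set of sites is $\mathbb Z^2$, with the maximum norm $|\cdot|$. We write $B(v,r)=\{u:|u-v|\le r\}$, $(\tau_vy)_u=y_{u+v}$ and $\mathbb T=\mathbb R/\mathbb Z$. The norm $\|\cdot\|$ of a function or vector is the supremum norm. A function of a configuration has *range* $r$ if it depends only on $B(0,r)$, and it is *local* if it has a finite range.

Let $W\ge0$ be a local function of configurations over a finite alphabet. Consider the formal weight

$$\prod_{v\in\mathbb Z^2}W(\tau_vy).\tag{1}$$

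A *Gibbs measure* is a probability measure carried by configurations whose factors are all positive, such that the conditional law on any finite set, given the rest, is proportional to the product of the factors involving that set. If $W>0$, the model is a positive MRF with finite-range potential $-\log W$.

Let $\Lambda=\{0,\dots,K-1\}$ be the gray-levels. A *phase* is a Gibbs measure that is invariant and ergodic under translations. Its *histogram* is the law of the gray-level at one site. By the ergodic theorem, this is also the vector of relative frequencies in almost every realization.

## 3 Sampling from a MRF with Prescribed Frequencies

Our main result is the following.

**Theorem 1.** *Let $K\ge2$ and $\eta>0$. There is a strictly positive local function $W$ on $\Lambda^{\mathbb Z^2}$ such that every probability vector $\pi_o$ on $\Lambda$ with $\min_\lambda\pi_o(\lambda)\ge\eta$ is the histogram of a phase of (1).*

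The restriction $\eta>0$ is necessary, since positivity and finite range bound all single-site probabilities from below.

Every Gibbs measure is stationary for the Metropolis algorithm and the Gibbs sampler, run on $\mathbb Z^2$ with independent Poisson clocks [16]. Hence we have the following consequence.

**Corollary 1.** *Start either sampler for the model of Theorem 1 from the phase with histogram $\pi_o$. At every fixed time the relative frequencies are almost surely $\pi_o$. The update rule is local, gives positive rate to every single-site change, and does not depend on $\pi_o$.*

### 3.1 Tilings at Positive Temperature

A *tile set* is a finite set $A$ with a horizontal and a vertical matching relation. A pattern is *valid* if all its adjacent pairs match. A site is a *defect* of $y\in A^{\mathbb Z^2}$ if it fails to match its right or upper neighbor. Let $D(y)$ be the set of defects, and let $X=\{x:D(x)=\emptyset\}$ be the set of tilings.

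**Definition 1.** A tile set is *regular* if $X\neq\emptyset$ and there is an integer $\kappa\ge2$ such that the following hold for all integers $r\ge1$ and all sites $v$.

- **(A)** If $D(y)\cap B(v,\kappa^2r)\subset B(v,r)$, then exactly one configuration equals $y$ outside $B(v,\kappa r)$ and has no defect in $B(v,\kappa^2r)$.
- **(B)** On a square of side $r$, at most $(\kappa r)^\kappa$ patterns occur in configurations with no defect within distance $\kappa r$ of the square.
- **(C)** There is a linear map $f\mapsto[f]$ from functions of range $r$ to $\mathbb R^A$, with $\|[f]\|\le(\kappa r)^\kappa\|f\|$, such that $g(y)=f(y)-[f](y_0)$ has the following property. Suppose that $y$ has no defect in $B(v,2\rho)$, that $y'=y$ outside $B(v,\rho)$, and that $y'$ has $n\ge1$ defects in $B(v,2\rho)$. Then

$$\Big|\sum_u\big(g(\tau_uy')-g(\tau_uy)\big)\Big|\le(\kappa r)^\kappa\|f\|\,n.\tag{2}$$

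The bound (2) does not depend on the size $\rho$ of the modified region.

**Theorem 2.** *Let $A$ be regular and $R_0\ge0$. There is $\beta_0$ with the following property. For every $\beta\ge\beta_0$ and every function $w$ of range $R_0$ with $0\le w\le e^{-\beta}$, there is $\Phi\in\mathbb R^A$ with $\|\Phi\|\le e^{-\beta/5}$ such that the weight*

$$\prod_{v\in D(z)}w(\tau_vz)\prod_ve^{\Phi(z_v)}\tag{3}$$

*has Gibbs measures $\mu_x$, $x\in X$, satisfying:*

*(i) the map $x\mapsto\mu_x$ is continuous and commutes with translations;*

*(ii) $\mu_x(z_v\ne x_v)\le e^{-\beta/5}$ for every $v$;*

*(iii) for local $f,g$, $\ \mathrm{Cov}_{\mu_x}(f,g\circ\tau_v)\to0$ as $|v|\to\infty$, uniformly in $x$.*

The *$M$-enlargement* of $A$ replaces each tile by an $M\times M$ block. Its symbols are the pairs $(a,p)$ with $a\in A$ and $p\in\{0,\dots,M-1\}^2$, together with $K$ *raw* symbols that match nothing. The position $p$ advances with the site modulo $M$, the tile $a$ is constant in a block, and the tiles of adjacent blocks must match.

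**Theorem 3.** *There are a tile set $A$, an irrational $\alpha$, and a continuous map $\theta=(\theta_1,\theta_2):X\to\mathbb T^2$ with $\theta(\tau_vx)=\theta(x)+\alpha v$, such that:*

*(i) $A$ and all its enlargements are regular;*

*(ii) there is a Borel map $\vartheta\mapsto x(\vartheta)\in X$, defined for almost every $\vartheta\in\mathbb T^2$, with $\theta(x(\vartheta))=\vartheta$ and $x(\vartheta+\alpha v)=\tau_vx(\vartheta)$.*

Theorems 2 and 3 are proved in the APPENDIX. For large $\beta$, Theorem 2(ii) shows that $\mu_x$ determines $x$. Taking $w\equiv e^{-\beta}$, we obtain the following.

**Corollary 2.** *For the tile set of Theorem 3 and every sufficiently large $\beta$, there are chemical potentials $\Phi_\beta$ with $\|\Phi_\beta\|\le e^{-\beta/5}$ such that the planar energy $\beta|D(z)|-\sum_v\Phi_\beta(z_v)$ has a Gibbs measure close to each tiling, in the sense of Theorem 2(ii). These measures are distinct, and none has a nonzero period.*

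The same holds for the nearest-neighbor pair energy that charges $\beta$ per mismatched edge. For this, take $w=e^{-2\beta}$ at defects with two mismatches.

## 4 Construction of the Image Model

In this section we deduce Theorem 1 from Theorems 2 and 3.

**Frames.** Take $A$ from Theorem 3, and give its tiles distinct binary code words of a common length. A *ring* is the following pattern on the border of an $M\times M$ square: the value is 1 on the top and bottom rows, except at their left ends, and 0 elsewhere on the border.

If the squares of two distinct rings in an image overlap, their offset is $(0,\pm(M-1))$. Indeed, with a nonzero horizontal offset, the left column of the right-hand ring would meet a 1 of the other. With offset $(0,t)$ and $0<t<M-1$, the top right corner of the lower ring would meet a 0 of the other. In particular, no ring enters the interior of another.

A *frame* is a ring whose square overlaps the square of no other ring, and whose first interior pixels spell a code word. Its other interior pixels are *free*. Changing free pixels neither creates nor destroys a ring, so it leaves all frames unchanged. Fix $M>K$ so large that the free pixels fill at least a fraction $1-\eta/3$ of a frame.

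The *skeleton* of an image is a configuration over the $M$-enlargement. It equals $(a,p)$ at position $p$ of a frame with code $a$, and it records the gray-level as a raw symbol outside the frames. The images with a given skeleton are obtained by filling its free pixels arbitrarily.

A configuration $y$ is a skeleton exactly when its non-raw symbols form complete blocks and the image drawn from it, with free pixels 0, has skeleton $y$. This is a local condition. It holds at all sites farther than $10M$ from $D(y)$, because a perfect array of frames contains no additional ring.

Put $w=0$ at a defect if the condition fails within distance $10M$, and $w=e^{-\beta}$ otherwise. Theorem 2, applied to the enlargement, gives $\Phi$ and Gibbs measures carried by skeletons. We fix $\beta$ below.

**The weight.** Split an image $\xi$ into the $K$ layers $\xi^l(i,j)=\xi(Ki+l,j)$, $0\le l<K$. Let $y^l$ be the skeleton of $\xi^l$, and let $\hat y$ be the interleaving of these skeletons. The map $\xi\mapsto\hat y$ is local and commutes with all translations.

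For $x^0,\dots,x^{K-1}\in X$, take as layer $l$ the enlargement of $x^l$, moved up by $l$ sites. Let $\mathcal K_0$ be the compact set of interleavings obtained in this way. It is invariant under the lattice $\mathcal L=KM\mathbb Z\times M\mathbb Z$. Its translates by different classes modulo $\mathcal L$ are disjoint: the vertical offsets identify layer 0, and the block positions then identify the class. Hence

$$\omega=\big(\theta_1(x^l)-\theta_1(x^0)\big)_{1\le l<K}\in\mathbb T^{K-1}$$

extends to a continuous translation-invariant function on the union $\mathcal K$ of these translates.

The map $\iota(\pi)=(\pi(1)/2,\dots,\pi(K-1)/2)$ embeds the probability simplex in $\mathbb T^{K-1}$. Extend its inverse to a continuous simplex-valued map $\Pi$ on $\mathbb T^{K-1}$. By uniform continuity, there is a strictly positive probability vector $q(\cdot\mid\hat y)$, depending locally on $\hat y$, such that

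$$\|q(\cdot\mid\hat y)-\Pi(\omega(\hat y))\|\le\eta/3\qquad(\hat y\in\mathcal K).\tag{4}$$

Let $r$ be its range. Fix $\beta\ge\beta_0$ with $(2r+1)^2e^{-\beta/5}\le\eta/3$. Our model is

$$\prod_{l=0}^{K-1}\exp\Big(-\beta|D(y^l)|+\sum_v\Phi(y^l_v)\Big)\prod_{v\text{ free}}q(\xi_v\mid\tau_v\hat y).\tag{5}$$

It has the form (1) with $W>0$.

**The phases.** Fix $\omega\in\mathbb T^{K-1}$ and put $\omega_0=0$. Generate an image as follows.

1. Choose $\vartheta$ uniformly in $\mathbb T^2$ and put $x^l=x(\vartheta+(\omega_l,0))$.
2. Sample the $K$ skeletons independently from the Gibbs measures attached to the enlarged and moved tilings $x^l$.
3. Fill the free pixels independently according to $q$.

Given $\vartheta$, the law of the skeletons is Gibbs for the first product in (5), and the second product is the conditional law of the free pixels. So the image has a Gibbs law for (5), and this remains true after averaging over $\vartheta$.

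The averaged law is $\mathcal L$-invariant. Given $\vartheta$, distant local functions are asymptotically uncorrelated by Theorem 2(iii). Their conditional means are functions of $\vartheta$, on which $\mathcal L$ acts by the ergodic rotations $\vartheta\mapsto\vartheta+\alpha v$. Thus the law is $\mathcal L$-ergodic. Its average over the translations modulo $\mathcal L$ is therefore a phase.

**The histogram.** Let $h(\omega)$ be the histogram of this phase. By Theorem 2(i), it is the integral over $\vartheta$ of a fixed continuous function of $(x^0,\dots,x^{K-1})$. Translation of a measurable function is continuous in measure, so $h$ is continuous.

A fraction at most $\eta/3$ of the pixels are not free in the unperturbed skeleton. By Theorem 2(ii), the skeleton is perturbed within distance $r$ of a given pixel with probability at most $\eta/3$. Together with (4), this gives $\|h-\Pi\|\le\eta$.

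Now let $\min_\lambda\pi_o(\lambda)\ge\eta$. The continuous map

$$\pi\longmapsto\pi_o+\pi-h(\iota(\pi))$$

sends the simplex into itself. By Brouwer's theorem it has a fixed point $\pi$, and then $h(\iota(\pi))=\pi_o$. This proves Theorem 1. ∎

## 5 Conclusions

We have constructed a positive finite-range MRF on the infinite plane whose phases realize every histogram with entries at least $\eta$. Its plain relaxation-type samplers preserve each of these histograms when started in the corresponding phase. We have also shown that regular tilings, including quasiperiodic ones, survive at low positive temperature in two dimensions after finitely many chemical potentials are adjusted.

The results have three limitations. The neighborhoods are far too large for practical synthesis. We give no estimate of how long the histogram persists on a finite lattice. Finally, we do not show that quasiperiodic order survives with $\Phi=0$.

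## APPENDIX

Below, $C$ denotes a constant whose value may change. It may depend on the tile set and on $R_0$, but not on $\beta$ or on the level $k$.

### (Proof of Theorem 3)

**The tiles.** For a large integer $m$, let $\zeta(1)=1^m2$, $\zeta(2)=1$ and $\sigma=\zeta^2$. The words $\sigma(1)$ and $\sigma(2)$ have lengths $n_1=m^2+m+1$ and $n_2=m+1$. In both, the letter at position $i\ge0$ is $t(i)$, where $t(i)=2$ if $i\equiv m\pmod{m+1}$ and $t(i)=1$ otherwise.

A *thin tile* carries a *parent type* $(c,d)\in\{1,2\}^2$, an *address* $(i,j)$ with $0\le i<n_c$ and $0\le j<n_d$, and boundedly many data symbols. Its own *type* is $(t(i),t(j))$, the two entries being its column type and row type.

The right neighbor must have the same $(d,j)$. It must have $(c,i+1)$ if $i<n_c-1$, and $(c',0)$ for some $c'$ otherwise. The vertical rule is analogous. Thus the addresses cut a valid rectangle into a product grid of *cells*.

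A *thick tile* is a valid $5\times5$ pattern of thin tiles, and its type is that of its center. Two thick tiles match if they agree on their overlap. The *color* of a side is a binary word of a fixed length $\ell$. It lists that overlap and the types of the two centers, in left-to-right or bottom-to-top order. So two thick tiles match exactly when their facing colors agree.

The data in a cell are arranged as in [8].

- Each side has $\ell$ ports, at positions $10,\dots,\ell+9$. Facing ports of adjacent cells carry equal bits.
- The ports holding the bits of the cell's own type must agree with their parent type.
- Wires, which may cross, carry the $4\ell$ bits to the bottom row of a square zone of side $\lfloor\sqrt m\rfloor$.
- The zone holds the space-time diagram of a deterministic Turing machine $\mathcal M$, whose input is $m$ in binary and these bits. The computation must accept.
- At distance less than 10 from the border of the cell there are only wires running straight in from the ports. Off the wires and the zone, the data are blank.

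For fixed $\mathcal M$, we have $\ell=O(\log m)$. Each wire can be laid out with boundedly many straight segments. Hence one algorithm, given $\mathcal M$ and $m$, decides membership and matching of thin tiles in time polynomial in $\log m$ and the size of $\mathcal M$. It reads the transition table of $\mathcal M$ and never runs $\mathcal M$.

By Kleene's recursion theorem, there is a machine $\mathcal M$ that obtains its own description and uses this algorithm to decide whether its input words are the four colors of a thick tile. Its running time is polynomial in $\log m$. Fix $m$ so large that the layout fits in a cell and the computation fits in the zone. Let $A$ be the set of thick tiles. It is nonempty, because blank $5\times5$ patterns are valid.

**Macrotiles.** The ports of a complete valid cell spell the colors of a unique $a\in A$, whose type is the parent type of the cell. The tile $a$ determines the content of the cell.

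It also determines the thin tiles within distance 3 outside the cell. Their parent types are forced by the port checks and the address rules, and their only data are the straight wires from the shared ports. Conversely, every $a$ gives a valid cell with a valid collar of this kind.

Thus $a$ determines a valid rectangle $S(a)$ of thick tiles. If $a$ has type $(c,d)$, the column types of $S(a)$ spell $\sigma(c)$ and its row types spell $\sigma(d)$. Moreover, $S(a)$ and $S(b)$ match along a side exactly when $a$ and $b$ do. So $S$ maps valid rectangles to valid rectangles, and $X\ne\emptyset$ by compactness.

We call $S^k(a)$ a *macrotile of level $k$* with *label* $a$. Its sides lie between $L_k=|\sigma^k(2)|$ and $\bar L_k=(m+1)L_k$, and $2L_k\le L_{k+1}\le(m+1)^2L_k$.

**Lemma 1.** *In a valid rectangle, the occurrences of level-$k$ macrotiles form a product grid with a valid pattern of labels. They cover all sites farther than $2\bar L_k$ from the border. For $k\ge1$, the label of the center of a valid $3\times3$ block of such macrotiles determines the configuration within distance $L_{k-1}$ of that macrotile.*

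*Proof.* For $k=1$, the occurrences are the complete cells. For larger $k$, apply this to the pattern of level-$(k-1)$ labels. The margin lost at step $j$ is at most $\bar L_j$, and these margins sum to at most $2\bar L_k$. Finally, the collar of width 3 determines the thick tiles adjacent to $S(a)$. Applying $S^{k-1}$ gives the last assertion. ∎

**Lemma 2.** *A valid pattern of twelve thick tiles on $[-1,2]^2\setminus[0,1]^2$ has exactly one valid extension to $[-1,2]^2$.*

*Proof.* Fix $p\in[-3,4]^2$. The given positions whose windows contain $p$ are those in a rectangle containing a corner of $[-1,2]^2$. They form a connected set, so their windows agree at $p$. Every adjacent pair in $[-3,4]^2$ lies in one of the four corner windows. Hence the windows glue to a valid thin pattern, and the windows of that pattern are the unique extension. ∎

**Condition (A).** Let $H=B(v,r)$, and let $k$ be least with $L_k\ge2r+1$. Suppose that $B(v,100\bar L_k)\setminus H$ contains no defect. The parts of this large square to the left of, to the right of, above and below $H$ are four valid rectangles. By Lemma 1, a level-$k$ macrotile contained in two of them belongs to both grids.

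Choose consecutive columns $I_{-1},\dots,I_2$ of the upper grid such that $I_0\cup I_1$ covers the abscissae of $H$. Then $I_{-1}$ is a column of the left grid, and $I_2$ is a column of the right grid. Choose consecutive rows $J_{-1},\dots,J_2$ of the left grid such that $J_0\cup J_1$ covers the ordinates of $H$. The rectangles $I_{-1}\times J_b$ and $I_a\times J_2$, for $-1\le a,b\le2$, are then macrotiles.

The window of a label records the types of the next two labels in each direction. The four windows in column $I_{-1}$ glue to a valid thin pattern, in which column types are constant along columns. Therefore the two macrotiles following $I_{-1}\times J_{-1}$ in the lower grid have the widths of $I_0$ and $I_1$. The next one lies in the right rectangle, so it is $I_2\times J_{-1}$. The same argument with the four bottom windows shows that the two macrotiles above it are $I_2\times J_0$ and $I_2\times J_1$.

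We have found twelve matching macrotiles that surround $H$. Lemma 2, followed by $S^k$, fills the hole while changing only $B(v,3\bar L_k)$. Lemma 2 also shows that two configurations which agree outside $H$ and have no defect in $B(v,100\bar L_k)$ are equal. Since $\bar L_k\le Cr$, condition (A) follows for large $\kappa$, using existence at radius $r$ and uniqueness at radius $\kappa r$.

**Condition (B).** Let $k$ be least with $L_k\ge r$. The square is covered by a $2\times2$ block of level-$k$ macrotiles. The labels and the offset leave at most $|A|^4\bar L_k^2\le Cr^2$ patterns.

**Condition (C).** Define $T$ on $\mathbb R^A$ by $(TF)(a)=\sum_{b\text{ in }S(a)}F(b)$, counting multiplicities. Put $N=|A|$. The map $T$ is invertible on the subspace $T^N\mathbb R^A$.

Let $f$ have range $r$, and let $k\ge1$ be least with $L_{k-1}\ge r$. Let $F(a)$ be the sum of $f(\tau_uy)$ over the sites of $S^k(a)$, when this macrotile is the center of a valid $3\times3$ block. By Lemma 1, this depends only on $a$. Put $F(a)=0$ if there is no such block. Define

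$$[f]=T^{-(k+N)}T^NF,$$

where the inverse is taken on $T^N\mathbb R^A$. Then $\|[f]\|\le C^k\bar L_k^2\|f\|\le(Cr)^C\|f\|$. Since $T^{k+N}[f]=T^NF$, the function $g$ sums to zero over every level-$(k+N)$ macrotile that is the center of a valid $3\times3$ block.

Put $L=\bar L_{k+N}\le Cr$. If $\rho<100L$, the sum in (2) has at most $Cr^2$ nonzero terms, and (2) follows.

Suppose that $\rho\ge100L$. Call a level-$(k+N)$ macrotile *safe* if there is no defect within distance $10L$ of it. By Lemma 1, distinct safe macrotiles are disjoint, $g$ sums to zero on each, and they cover all sites farther than $20L$ from the defects.

Let $G$ and $G'$ be the unions of the safe macrotiles of $y$ and $y'$ that meet $B(v,\rho+30L)$. The set $G$ contains this box. The macrotiles that stick out of the box are the same for $y$ and $y'$. Hence $G'\subset G$ and $|G\setminus G'|\le CL^2n$. The terms of (2) outside $G$ vanish, so its left side equals

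$$\Big|\sum_{u\in G\setminus G'}g(\tau_uy')\Big|\le CL^2n\|g\|.$$

This proves (C) for large $\kappa$.

For an enlargement, the same three arguments apply with the $M\times M$ blocks as the macrotiles of level 0. All lengths are multiplied by $M$, and the value $[f](a)$ is placed on the symbol $(a,0)$. This proves (i).

**The rotation.** The subshift generated by $\zeta$ is Sturmian [15]. It has a continuous factor map onto the rotation of $\mathbb T$ by an irrational $\alpha$, and this map is one-to-one off a countable set.

For $x\in X$ and every $k$, the sequence of column types is the image under $\sigma^k$ of a sequence without the word 22. The words 11, 12 and 21 all occur in $\zeta^2(1)$. Therefore the sequence of column types lies in the Sturmian subshift, and so does the sequence of row types. Their two images in $\mathbb T$ define $\theta$.

A bi-infinite word has at most one decomposition into the words $\zeta(1)$ and $\zeta(2)$, since each letter 2 ends a copy of $\zeta(1)$. So the type sequences determine the grids, addresses and parent types at all levels.

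A thick tile with address $(4,4)$ is blank and is determined by its parent type. Hence the type sequences determine $x_v$ whenever, at some level, the label of the macrotile containing $v$ has this address. At each level, such a macrotile occupies a fraction at least $(m+1)^{-6}$ of its parent. The exceptional sites therefore have density zero.

Take any translation-invariant probability on $X$. Its image under $\theta$ is Lebesgue measure. We have shown that $\theta$ is injective on an invariant Borel set of full measure. Its inverse is the map required in (ii). ∎

### (Proof of Theorem 2)

Fix a multiple $Q$ of 8 with $Q\ge\max(80\kappa^2,R_0)$. Put

$$r_k=Q^k,\qquad s_k=Q^{k+1}/8,\qquad \varepsilon_k=\exp(-\beta2^{k-2}),\qquad\delta_k=\varepsilon_k^{1/2}.$$

Then $s_k\ge10\kappa^2r_k$ and $r_{k+1}=8s_k$. We repeatedly use that $\sum_{k\ge1}Cs_k^C\delta_k\le e^{-\beta/5}$ for any fixed $C$, once $\beta$ is large.

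**Step 1. Islands and excitations.**

Join two points of a set when their distance is at most $s_k$. A resulting component of diameter at most $r_k$ is an *island of level $k$*. A set is *$k$-clean* if it has no island of level $1,\dots,k$. A configuration is $k$-clean if its defect set is.

An *excitation* $\gamma$ of level $k$ of a configuration $y$, *anchored* at $v$, is a new pattern on $B(v,\kappa r_k)$. We require that the resulting configuration $y^\gamma$ satisfy $D(y^\gamma)=D(y)\cup I_\gamma$, where

- $I_\gamma$ is $(k-1)$-clean and has diameter at most $r_k$;
- the lexicographically first point of $I_\gamma$ is $v$;
- $I_\gamma$ is at distance greater than $s_k$ from $D(y)$.

Its weight is

$$w(\gamma)=\prod_{u\in I_\gamma}w(\tau_uy^\gamma)\le e^{-\beta|I_\gamma|}.$$

Whether $\gamma$ is an excitation depends only on $y$ in $B(v,2s_k)$. Applying it does not change the weights of the other defects.

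A family $\Gamma$ of excitations is *compatible* if their sets $I_\gamma$ are more than $s_k$ apart. Their boxes are then disjoint, and we write $y^\Gamma$ for the result of applying all of them.

**Lemma 3.** *Among configurations with finitely many defects, $(y,\Gamma)\mapsto y^\Gamma$ is a bijection from pairs consisting of a $k$-clean $y$ and a finite compatible family of level $k$, onto the $(k-1)$-clean configurations.*

*Proof.* Adding or removing entire $s_k$-components does not affect the other $s_j$-components for $j\le k$. So $y^\Gamma$ is $(k-1)$-clean, and its level-$k$ islands are exactly the sets $I_\gamma$. Conversely, (A) removes each level-$k$ island in exactly one way by a change inside $B(v,\kappa r_k)$, where $v$ is the first point of the island. These changes do not interfere with one another. ∎

**Lemma 4.** *For large $\beta$ and all $y,v,k$, the level-$k$ excitations of $y$ anchored at $v$ satisfy*

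$$\sum_\gamma e^{-(\beta-3)|I_\gamma|}\le\varepsilon_k.$$

*Proof.* Let $I=I_\gamma$ and $n=|I|$. Let $N_j$ be the largest size of a subset of $I$ whose mutual distances exceed $r_j/2$.

For $1\le j<k$, each point of $I$ lies in an $s_j$-component of diameter greater than $r_j$. It therefore has a partner in $I$ at a distance in $(r_j/2,\,r_j/2+s_j]$. Adding these partners to a set with mutual distances greater than $r_{j+1}/2=4s_j$ shows that $N_j\ge2N_{j+1}$.

Hence $n\ge2^{k-1}$. Moreover, if $m_j$ is the number of squares of the $r_j$-grid that meet $I$, then

$$m_j\le4N_j\le8\cdot2^{-j}n\qquad(1\le j\le k).$$

The squares that meet $I$ form a tree with at most $Cn$ vertices and branching at most $Q^2$. Its top squares are among the nine around $v$. So there are at most $e^{Cn}$ choices of $I$.

Fix $I$. For each site of $B(v,\kappa r_k)$, take the largest $j\le k$ such that its $r_j$-square is farther than $\kappa r_j$ from $I$. If there is none, take the site itself and put $j=0$. This covers the box by at most $Cm_{j+1}$ squares of each level $j<k$, and at most $C$ squares of level $k$.

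The only defects in $B(v,s_k)$ are those of $I$. By (B), each level-$j$ square therefore has at most $e^{C(j+1)}$ possible patterns. The number of excitations with the given $I$ is thus at most

$$\exp\Big(Ck+Cn\sum_j(j+1)2^{-j}\Big)\le e^{C'n}.$$

Finally, $\sum_{n\ge2^{k-1}}e^{-(\beta-C)n}\le\varepsilon_k$ for large $\beta$. ∎

**Step 2. The inductive hypothesis.**

Fix for now any $\Phi$ with $\|\Phi\|\le e^{-\beta/5}$. We construct functions $\varphi_1,\varphi_2,\dots$ on the whole of $A^{\mathbb Z^2}$. They will be the free energies per site of the successive levels, and they will satisfy

$$0\le\varphi_j\le\delta_j,\qquad|\varphi_j(y)-\varphi_j(y')|\le\delta_je^{-R/s_j}\quad\text{if }y=y'\text{ on }B(0,R).\tag{A1}$$

Suppose that they are given for $j<k$. Put

$$U_{k-1}(y)=\sum_u\Big(\Phi(y_u)+\sum_{j<k}\varphi_j(\tau_uy)\Big).$$

We use only differences of this formal sum between configurations that differ at finitely many sites. These converge absolutely.

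Replace all symbols outside $B(0,2^i)$ by a fixed symbol, and take successive differences in $i$. This writes $\varphi_j=\sum_{i\ge0}f_{ji}$, where $f_{ji}$ has range $2^i$ and $\|f_{ji}\|\le C\delta_j\exp(-2^{i-1}/s_j)$. Apply (C) to $f_{ji}$ with $r=2^i$, and define

$$[\varphi_j]=\sum_i[f_{ji}],\qquad\psi_{k-1}=\Phi+\sum_{j<k}[\varphi_j].$$

We have

$$\|[\varphi_j]\|\le\sum_i(\kappa2^i)^\kappa\|f_{ji}\|\le b_j:=Cs_j^\kappa\delta_j.$$

For a level-$k$ excitation, let $E(\gamma,y)=U_{k-1}(y^\gamma)-U_{k-1}(y)$. Inequality (2), with $\rho=\kappa r_k$, gives

$$|E(\gamma,y)|\le|I_\gamma|\sum_jb_j+2(2\kappa r_k+1)^2\|\psi_{k-1}\|.$$

Introduce the cutoff

$$\chi_k=\min\Big\{1,\ \max\big\{0,\ 2-2(2\kappa r_k+1)^2\|\psi_{k-1}\|\big\}\Big\}.$$

If $\chi_k=0$, put $\varphi_k=0$. Otherwise,

$$|E(\gamma,y)|\le3|I_\gamma|\quad\text{for all }y\text{ and }\gamma,\tag{A2}$$

and we define $\varphi_k$ in the next step.

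**Step 3. The gas of level $k$.**

For $0<t\le1$, let $q_v(\cdot\mid y)$ be the probability with relative weight 1 on the empty state $\emptyset$, and relative weight $t\,w(\gamma)e^{E(\gamma,y)}$ on each level-$k$ excitation of $y$ anchored at $v$. By (A2) and Lemma 4, the nonempty states have probability at most $t\varepsilon_k$.

Suppose that $y=y'$ on $B(v,R)$, where $R\ge2s_k$. The excitations at $v$ and their weights are then the same for both. Consider the contribution of $\varphi_j(\tau_u\,\cdot)$ to $E(\gamma,y)-E(\gamma,y')$, and let $d=|u-v|$. We may apply (A1) with either of the radii $R-d$ and $d-\kappa r_k-1$. The larger of these is at least $(R+d)/5$. Thus

$$|E(\gamma,y)-E(\gamma,y')|\le\sum_{j<k}\sum_u2\delta_je^{-(R+|u-v|)/(5s_j)}\le e^{-2R/s_k}.$$

Consequently, for every $R\ge0$,

$$\|q_v(\cdot\mid y)-q_v(\cdot\mid y')\|_{\rm TV}\le Ct\varepsilon_ke^{-2R/s_k}\quad\text{if }y=y'\text{ on }B(v,R).\tag{A3}$$

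A *gas* on the background $y$ is a random compatible family $\Gamma=(\gamma_v)$ in which each site is either *frozen* at a fixed value or *active*. At an active site, the conditional law of $\gamma_v$ given the other sites is $q_v(\cdot\mid y^{\Gamma\setminus v})$.

If a finite set $V$ is active and all other sites are empty, the gas has weights

$$t^{|\Gamma|}\,e^{U_{k-1}(y^\Gamma)-U_{k-1}(y)}\prod_{\gamma\in\Gamma}w(\gamma).$$

Let $Z_V(y)$ be their sum at $t=1$.

**Lemma 5.** *Consider two gases with the same $t$. Let $\Delta$ consist of the sites where their backgrounds differ, and the sites that are neither active in both nor frozen empty in both. There is a coupling such that, at every site active in both,*

$$\Pr(\gamma_v\ne\gamma'_v)\le t\delta_k\,e^{-\operatorname{dist}(v,\Delta)/s_k}.$$

*Proof.* Write $p_v=\Pr(\gamma_v\ne\gamma_v')$, and choose a coupling that minimizes $\sum_v2^{-|v|}p_v$. Resampling a common active site by an optimal coupling of its two conditional laws gives another coupling, and changes no other $p_u$. Minimality and (A3) therefore give

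$$p_v\le Ct\varepsilon_k\Big(e^{-2\operatorname{dist}(v,\Delta)/s_k}+\sum_ue^{-2|u-v|/s_k}p_u\Big).\tag{A4}$$

Let $a_n=\sup_vp_v\exp(\min\{\operatorname{dist}(v,\Delta),n\}/s_k)$, which is finite. We have $p_v\le1$ on $\Delta$, and $p_v=0$ at sites frozen empty in both gases. So (A4) yields

$$a_n\le\max\{1,\ C\varepsilon_ks_k^2(1+a_n)\},$$

and hence $a_n\le1$. Let $n\to\infty$ and substitute the result into (A4). ∎

Lemma 5 shows that there is a unique gas $\Pr_{t,y}$ with all sites active. It is the limit of the finite gases, and it is continuous and translation-covariant in $y$. Its correlations decay uniformly in $y$, because conditioning on finitely many sites amounts to freezing them.

Define

$$\varphi_k(y)=\int_0^{\chi_k}\Pr\nolimits_{t,y}(\gamma_0\ne\emptyset)\,\frac{dt}t.$$

Then $0\le\varphi_k\le\chi_k\varepsilon_k$, and Lemma 5 gives (A1). This completes the induction.

Differentiation in $t$ gives

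$$\log Z_V(y)=\sum_{v\in V}\int_0^1\Pr\nolimits^V_{t,y}(\gamma_v\ne\emptyset)\,\frac{dt}t,$$

where $\Pr^V_{t,y}$ is the finite gas. Suppose that $\chi_k=1$, and that $y$ and $y'$ differ at finitely many sites. Lemma 5 and dominated convergence then give

$$\lim_{V\uparrow\mathbb Z^2}\log\frac{Z_V(y')}{Z_V(y)}=\sum_v\big(\varphi_k(\tau_vy')-\varphi_k(\tau_vy)\big).\tag{A5}$$

**Step 4. Choice of the chemical potentials.**

Each value $\varphi_k(y)$ is continuous in $\Phi$. This follows by induction on $k$. Where $\chi_k>0$, the finite gases depend continuously on $\Phi$, and they converge uniformly in $\Phi$ by Lemma 5. Where $\chi_k=0$, continuity follows from $\varphi_k\le\chi_k\varepsilon_k$.

The series in Step 2 converge uniformly in $\Phi$. So the map

$$\Phi\longmapsto-\sum_{j\ge1}[\varphi_j]$$

is continuous. It sends the ball $\|\Phi\|\le e^{-\beta/5}$ of $\mathbb R^A$ into itself, and therefore has a fixed point. We use this $\Phi$ from now on. For it,

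$$\|\psi_{k-1}\|=\Big\|\sum_{j\ge k}[\varphi_j]\Big\|\le\sum_{j\ge k}b_j\le\tfrac12(2\kappa r_k+1)^{-2}.$$

Hence $\chi_k=1$ for every $k$, and (A2) and (A5) hold at all levels.

**Step 5. Construction of $\mu_x$.**

Let $P_kf(y)$ be the expectation of $f(y^\Gamma)$ under the infinite gas of level $k$ with $t=1$. For continuous $f$, let $\mathrm{osc}(f)$ be the sum over all sites of the largest change of $f$ caused by changing that site. Apply Lemma 5 to backgrounds that differ at one site, and sum over that site. This gives

$$\mathrm{osc}(P_kf)\le(1+Cs_k^4\delta_k)\,\mathrm{osc}(f).$$

A given site is modified with probability at most $Cr_k^2\varepsilon_k$. Hence

$$\|P_kf-f\|\le Cr_k^2\varepsilon_k\,\mathrm{osc}(f).$$

Define $\mu^k_x(f)=(P_k\cdots P_1f)(x)$, with $\mu_x^0(f)=f(x)$. The last two bounds imply

$$|\mu_x^k(f)-\mu_x^{k-1}(f)|\le Cr_k^2\varepsilon_k\,\mathrm{osc}(f).\tag{A6}$$

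Thus $\mu_x^k$ converges to a measure $\mu_x$, uniformly in $x$ on each local function. This proves (i). Summing (A6) for $f=\mathbf 1\{z_v\ne x_v\}$ proves (ii).

Each $P_j$ preserves continuity. By the decay of correlations in Step 3,

$$\|P_j(f\cdot g\circ\tau_v)-P_jf\cdot(P_jg)\circ\tau_v\|\to0\qquad(|v|\to\infty)$$

for local $f,g$, and hence for all continuous $f,g$. This property passes to finite compositions, so (iii) holds for each $\mu_x^k$. For local $f,g$, the quantity $\mathrm{osc}(f\cdot g\circ\tau_v)$ is bounded in $v$. Therefore (A6) gives (iii) for $\mu_x$.

**Step 6. The Gibbs property.**

Take finite boxes $V_1,\dots,V_k$. Start from $y_k=x$ and put $y_{j-1}=y_j^{\Gamma_j}$, where $\Gamma_j$ is a compatible family of level $j$ anchored in $V_j$. Let $\mathcal E$ be the finite set of all resulting configurations $z=y_0$. By Lemma 3, each of them arises exactly once. Let $\nu$ be the probability on $\mathcal E$ proportional to the weight (3), taken relative to $x$.

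Let $V_1\uparrow\mathbb Z^2$, then $V_2\uparrow\mathbb Z^2$, and so on. We claim that after $j$ limits the weight of $y_j$ is proportional to

$$e^{U_j(y_j)-U_j(x)}\prod_{v\in D(y_j)}w(\tau_vy_j),$$

and that the conditional law of $z$ given $y_j$ is $P_j\cdots P_1$. This is clear for $j=0$. Summing over $\Gamma_{j+1}$ produces the factor $Z_{V_{j+1}}(y_{j+1})$. Dividing by $Z_{V_{j+1}}(x)$ and using (A5) proves the claim for $j+1$.

So the iterated limit of $\nu$ is $\mu_x^k$. In particular, $\mu_x$ is carried by configurations all of whose factors are positive.

Fix a box $F=B(0,\rho)$, and take $k$ with $s_{k-1}\ge\rho+1$. Assume that all $V_j$ contain $B(0,4s_k)$. Let $\mathcal B$ be the event that $\Gamma_k$ has an anchor in $B(0,4s_k)$. Its limiting probability is at most $Cs_k^2\varepsilon_k$.

*We claim that if $z\in\mathcal E\setminus\mathcal B$ and $z'=z$ outside $F$, then $z'\in\mathcal E$.*

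Remove the islands of $z$ and $z'$ level by level. After level $j$, their remaining defect sets agree outside $B(0,\rho+1+2s_j)$, and every level-$j$ island not common to both lies in this box. This follows by induction. An island farther than $s_j$ from the previous box is common to both configurations, and $2s_{j-1}+s_j+r_j\le2s_j$.

Since $z\notin\mathcal B$, it has no defect in $B(0,3s_k)$ after level $k-1$. At that stage, the additional defects of $z'$ lie in $B(0,3s_{k-1})$. If there are any, they form one island of level $k$, because $6s_{k-1}\le r_k$.

Thus $k$ steps remove all defects of $z'$, and all anchors lie in the allowed boxes. The resulting tiling differs from $x$ at finitely many sites, so it equals $x$ by (A). This proves the claim.

Let $a$ and $b$ be patterns on $F$. Let $G$ be a cylinder event outside $F$ that fixes all other sites on which the factors involving $F$ depend. Let $W_a$ and $W_b$ be the products of these factors for the two patterns. The claim gives

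$$\big|W_b\,\nu(z_F=a,\,G)-W_a\,\nu(z_F=b,\,G)\big|\le(W_a+W_b)\,\nu(\mathcal B).$$

Take the iterated limit and then let $k\to\infty$. We obtain

$$W_b\,\mu_x(z_F=a,\,G)=W_a\,\mu_x(z_F=b,\,G).$$

This is the Gibbs property for (3), and the proof of Theorem 2 is complete. ∎
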